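\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{From Volume to Boundary: When Is a Metric Ball in the Unitary Group Isoperimetric?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The volume of a Frobenius ball in $U(n)$ is asymptotically that of a Gaussian half-space. We ask whether the ball, like the half-space, has the least boundary for its volume, at the exponentially small volumes met in coding theory. For volumes $v\to0$ with $\ln(1/v)=O(n^2)$, we prove that it does so to leading order if and only if $\ln(1/v)=o(n^2)$. The positive part is an isoperimetric inequality for arbitrary sets, which in this range improves the Ricci curvature bound by the optimal factor $\sqrt2$. It comes from an integral identity for hypersurfaces of constant mean curvature. At every fixed positive normalized code rate, the ball is beaten by a constant factor, even where its volume exponent is exactly Gaussian. The least boundary at these rates is bounded but not determined. As by-products, the sign of $\re\det U$ gives an exactly optimal bisection of $U(n)$ for $n\ge108$, and for large $n$ the logarithmic Sobolev constant of $U(n)$ is smaller than its spectral gap by a constant factor.
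\end{abstract}

\begin{IEEEkeywords}
Isoperimetric inequality, metric balls, random matrix theory, unitary codes, unitary group.
\end{IEEEkeywords}

\section{Introduction}
Metric balls are the standard model for the decision regions of a unitary code, and their volumes enter the basic packing and covering bounds~\cite{Wei,Pitaval}. Wei, Pitaval, Corander and Tirkkonen~\cite{Wei} showed that the volume of a Frobenius ball in $U(n)$ is described very accurately by an error function, and traced this to a mock-Gaussian property of the trace. In volume, the ball thus behaves like a half-space in Gauss space. A half-space is also extremal: no set of the same Gaussian measure has a smaller boundary~\cite{Borell,ST}. This paper asks whether the ball inherits that property, and down to which volume. Small volumes are the relevant ones, since a decision region in the scaling regime of~\cite{Wei} has volume $e^{-cn^2}$.

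The general tool for such questions is Ricci curvature~\cite{GM,BL,MM}. For a set of small volume $v=e^{-L}$ it gives a boundary of at least about $v\sqrt{nL}$, whereas the ball has about $v\sqrt{2nL}$. Ellis, Kindler, Lifshitz and Minzer~\cite{EKLM} obtained Gaussian-type level inequalities on the classical simple groups for sets of volume at least $e^{-cn}$, with unspecified constants. Cacciatori, Shioya, Ursino and Yokota~\cite{CSUY} identified Gaussian limits of these groups in Gromov's pyramid topology, which concerns sets of non-vanishing measure. Yu~\cite{Yu} converts a logarithmic Sobolev constant into a small-volume isoperimetric bound without asymptotic loss. We will see that the logarithmic Sobolev constant of $U(n)$ is too small to close the gap in this way.

Our main technical result is that every set of volume $e^{-L}\le1/2$ has boundary at least
\[
e^{-L}\sqrt{2nL}\,\bigl(1-24L/n^2-C/\sqrt L\bigr),
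\]
with $C$ an absolute constant. Metric balls are therefore asymptotically optimal for $1\ll L\ll n^2$. The proof shows that a least boundary is forced to bend, and that its bending supplies as much curvature as the group itself. We then show that the range is sharp. If $L/n^2\to h>0$, sets defined by eigenvalue counts beat the ball by a constant factor, which is $1+\Theta(h)$ for small $h$. At volume $1/2$ the ball loses for a different reason, and for $n\ge108$ we find an exact minimizer.

As applications, we bound the rate at which a quantizer with cells of equal volume changes its output under a drifting input, and we improve the blowing-up radius of small sets. We also bound the logarithmic Sobolev constant of $U(n)$ from both sides.

Section~\ref{sec:problem} defines the quantities of interest. Section~\ref{sec:calc} derives the boundary estimates and the optimality criterion. Section~\ref{sec:app} contains the applications, and Section~\ref{sec:con} concludes. The Appendices recall standard facts on isoperimetric regions and carry out the integration by parts.

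\section{Problem Statement}\label{sec:problem}

\subsection{Boundary of a Metric Ball}
Write $\ip XY=\re\tr(XY^*)$ and let $|X|$ be the Frobenius norm. This inner product induces a bi-invariant Riemannian metric on $U(n)$. Throughout, $n\ge2$, and volume means the Haar probability measure $\mu$. The boundary $P(A)$ of a set $A$ is its perimeter divided by the total Riemannian volume. For a smooth set, $P(A)$ is the derivative at $\varepsilon=0$ of the volume of its $\varepsilon$-neighbourhood, in either the chordal or the geodesic distance. The isoperimetric profile is
\[
\cI(v)=\min\{P(A):\mu(A)=v\}.
\]
The metric ball of radius $r$ is
\[
B(r)=\{U:|U-I|\le r\}=\{U:T(U)\ge n-r^2/2\},\qquad T(U)=\re\tr U.
\]
We study the ratio
\[
Q(B)=P(B)/\cI(\mu(B))\ge1,
\]
and call a sequence of balls \emph{asymptotically isoperimetric} if $Q\to1$.

The volume formula of~\cite{Wei} says that $T$ is asymptotically Gaussian with variance $1/2$. The series behind it reads
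\[
\int e^{2tT}\dd\mu=\sum_{k\ge0}\frac{t^{2k}}{(k!)^2}\sum_\kappa\chi_\kappa(1)^2\le e^{t^2},
\]
where $\kappa$ runs over the partitions of $k$ into at most $n$ parts, and $\chi_\kappa(1)$ is the dimension of the corresponding representation of the symmetric group. Consequently,
\begin{equation}\label{eq:tail}
\mu(|T|\ge y)\le2e^{-y^2}.
\end{equation}
The Gaussian profile is $\cG=\Phi'\circ\Phi^{-1}$, with $\Phi$ the standard normal distribution function. It satisfies $\cG(v)\sim v\sqrt{2\ln(1/v)}$ as $v\to0$.

\subsection{Coding-theoretic Regimes}
A code $\mathcal C\subset U(n)$ has rate $R=n^{-1}\log_2|\mathcal C|$, and its decision regions have mean volume $e^{-L}$ with $L=nR\ln2$. The scaling regime of~\cite{Wei} is
\begin{equation}\label{eq:regime}
n\to\infty,\qquad r^2/n\to\lambda\in(0,2).
\end{equation}
It corresponds to a positive normalized rate $R/n$.

We use two known results about this regime. Densities on the unit circle, and integrals over it, are taken with respect to $\mathrm d\theta/2\pi$. First, the empirical eigenvalue measure of a Haar unitary matrix satisfies a large deviation principle with speed $n^2$ and good rate function~\cite{HP}
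\begin{equation}\label{eq:E}
E(\rho)=-\iint\ln|z-w|\dd\rho(z)\dd\rho(w)=\sum_{k\ge1}\frac{|\hat\rho(k)|^2}{k}.
\end{equation}
Second, the unique minimizer of $E$ subject to $\int\cos\theta\dd\rho\ge1-\lambda/2$ is the Gross--Witten--Wadia density $\rho_\lambda$~\cite{GW,Wadia}. This density and its energy $h(\lambda)=E(\rho_\lambda)$ are
\begin{equation}\label{eq:GWW}
\begin{array}{lll}
\rho_\lambda=1+(2-\lambda)\cos\theta,& h(\lambda)=(2-\lambda)^2/4,& 1\le\lambda<2,\\[3pt]
\rho_\lambda=\frac2\lambda\cos\frac\theta2\sqrt{(\lambda-\sin^2\frac\theta2)_+},\quad& h(\lambda)=\frac14-\frac12\ln\lambda,\quad&0<\lambda\le1,
\end{array}
\end{equation}
where $|\theta|\le\pi$. The function $h$ is a decreasing bijection from $(0,2)$ to $(0,\infty)$.

It follows that under~\eqref{eq:regime} the ball has volume $\exp(-n^2h(\lambda)+o(n^2))$. Moreover, the empirical eigenvalue measure of a uniform point of the ball tends to $\rho_\lambda$ in probability. Note that the Gaussian exponent $(2-\lambda)^2/4$ used in~\cite{Wei} is the true one only for $\lambda\ge1$.

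\section{Boundary Calculations}\label{sec:calc}
We first bound the boundary of an arbitrary set from below. We then evaluate the boundary of a ball and construct sets that improve on it.

\subsection{Curvature of a Least Boundary}
In this subsection the group is $U(n)$ or $SU(n)$, and $\cI$ is its profile. The profile is concave, vanishes at $0$ and is symmetric about $1/2$. For almost every $v$, the regular part $\Sigma$ of the boundary of a minimizer has constant mean curvature $H=\cI'(v)$, and
\begin{equation}\label{eq:second}
-\cI(v)\cI''(v)\ge\bar q,\qquad q=|\Pi|^2+\operatorname{Ric}(\nu,\nu).
\end{equation}
Here $\nu$ is the outer unit normal, $\Pi$ is the second fundamental form, $H=\tr\Pi$, and a bar denotes the average over $\Sigma$. These facts are recalled in Appendix~\ref{a:facts}. The Ricci term in $q$ is at most $n/2$. The next result shows that, for $\sqrt n\ll|H|\ll n^{3/2}$, the full average $\bar q$ is at least about twice this value.

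\begin{proposition}\label{p:curv}
Let $\Sigma$ be as above. In $SU(n)$,
\begin{equation}\label{eq:qSU}
\bar q\ge K_n:=\max\Bigl\{\frac n2,\frac{17n-48}{26}\Bigr\}.
\end{equation}
In $U(n)$, if $u=|H|/\sqrt n$ is positive,
\begin{equation}\label{eq:qU}
\bar q\ge n\Bigl(1-\frac{13}{u}-\frac{6u^2}{n^2}\Bigr).
\end{equation}
\end{proposition}

\begin{IEEEproof}
In the case of $SU(n)$, replace $\Sigma$ by $U(1)\times\Sigma$ in the finite Riemannian cover $U(1)\times SU(n)$ of $U(n)$. This changes neither $H$ nor $\bar q$, so both cases can be treated in the Lie algebra $\mathfrak u(n)$.

\emph{Step 1: notation.} Let $(\xi_a)$ be an orthonormal basis of $\mathfrak u(n)$ with $\xi_0=iI/\sqrt n$. Let $\partial_a$ be the derivative along the left-invariant field $U\xi_a$. The identity $\sum_a\xi_aM\xi_a=-\tr(M)I$ gives
\begin{equation}\label{eq:Killing}
\sum_{a,b}[\xi_a,\xi_b]\,\ip{[\xi_a,\xi_b]}{\eta}=2n\bigl(\eta-\ip\eta{\xi_0}\xi_0\bigr),\qquad\eta\in\mathfrak u(n).
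\end{equation}
Extend $\nu$ near $\Sigma$ as the gradient of the signed distance, and identify it by left translation with a matrix in $\mathfrak u(n)$. Put
\[
\gamma=\ip\nu{\xi_0},\qquad x=\overline{\gamma^2},\qquad N_a=\partial_a\nu,\qquad N_{ab}=\ip{N_a}{\xi_b}.
\]
In the case of $SU(n)$ we have $\gamma=0$. The symmetric part of $(N_{ab})$ is $\Pi$, extended by zero in the normal direction, and
\begin{equation}\label{eq:anti}
N_{ab}-N_{ba}=\ip{[\xi_a,\xi_b]}\nu.
\end{equation}
By~\eqref{eq:Killing}, the antisymmetric part has squared norm $\frac n2(1-\gamma^2)=\operatorname{Ric}(\nu,\nu)$. Hence $q=\sum_{a,b}N_{ab}^2$. Define
\[
S=\sum_a\xi_aN_a,\qquad W=S+S^*,\qquad Y=\sum_a\tr(\nu\xi_a\nu N_a).
\]
Then $\tr W=-2H$. By~\eqref{eq:Killing} and~\eqref{eq:anti},
\begin{equation}\label{eq:S}
S-S^*=n(\nu-\gamma\xi_0),\qquad 4|S|^2=|W|^2+n^2(1-\gamma^2).
\end{equation}

\emph{Step 2: pointwise algebra.} Regard $\Pi$ as a symmetric operator on $\mathfrak u(n)$, and use the Hilbert--Schmidt inner product on operators. For a traceless Hermitian $M$, let $\Lambda_M\xi=(M\xi+\xi M)/2$. These operators are orthogonal to the identity operator, which has norm $n$, and
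\[
|\Lambda_M|^2=\frac n2|M|^2,\qquad\ip\Pi{\Lambda_M}=-\frac12\tr(MW).
\]
Let $\Pi_\perp$ be the component of $\Pi$ orthogonal to the identity and to all $\Lambda_M$. Let $W_0$ be the traceless part of $W$. Then
\[
|\Pi|^2=\frac{H^2}{n^2}+\frac{|W_0|^2}{2n}+|\Pi_\perp|^2,\qquad|W|^2=|W_0|^2+\frac{4H^2}n.
\]
With~\eqref{eq:S}, this gives $|W|^2\le4nq$ and
\begin{equation}\label{eq:q}
q=\frac2n|S|^2-\frac{H^2}{n^2}+|\Pi_\perp|^2.
\end{equation}

Next write $\nu=iZ+\gamma\xi_0$, where $Z$ is traceless Hermitian and $|Z|\le1$. Then
\[
-\nu\xi\nu=Z\xi Z+2\gamma n^{-1/2}\Lambda_Z\xi+\gamma^2n^{-1}\xi,
\]
and $Y$ is the inner product of $\Pi$ with this operator. The operator $\xi\mapsto Z\xi Z$ has norm $|Z|^2$. Since $\tr Z=0$, it is orthogonal to the identity and to all $\Lambda_M$. Therefore
\begin{equation}\label{eq:Y}
|Y|\le|\Pi_\perp|+\frac{|\gamma||W|}{\sqrt n}+\frac{\gamma^2|H|}n.
\end{equation}

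\emph{Step 3: integration.} In Appendix~\ref{a:parts} we apply the divergence theorem on $\Sigma$ and obtain
\begin{align}
\overline{|S|^2}&\ge\frac{n^2}2(1-x)+\frac{H^2}2\,\overline{\tr\nu^4}-\frac32H\,\overline Y-3\bar q,\label{eq:key}\\
Hx&=\overline{N_{00}}.\label{eq:central}
\end{align}
Notice that the first term in~\eqref{eq:key} is twice the pointwise lower bound given by~\eqref{eq:S}.

We may assume $\bar q\le n$, since otherwise both claims hold. Insert~\eqref{eq:key} and~\eqref{eq:Y} into the average of~\eqref{eq:q}. Because $\tr\nu^4\ge1/n$, the quartic term absorbs $-H^2/n^2$. Also
\[
|\Pi_\perp|^2-\frac{3|H|}n|\Pi_\perp|\ge-\frac{9H^2}{4n^2},\qquad\overline{|\gamma||W|}\le2n\sqrt x.
\]
With $u=|H|/\sqrt n$, we arrive at
\begin{equation}\label{eq:master}
\bar q\ge n(1-x)-6-\frac{9u^2}{4n}-6u\sqrt x-\frac{3u^2x}n.
\end{equation}

In $SU(n)$ we have $x=0$, and also $\bar q\ge n/2+u^2/n$ by Step 2. Adding this inequality and~\eqref{eq:master} with weights $9/13$ and $4/13$ proves~\eqref{eq:qSU}.

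In $U(n)$ we may assume $u\le n$, since otherwise the right side of~\eqref{eq:qU} is negative. By~\eqref{eq:central}, $x\le\sqrt{\bar q}/|H|\le1/u$. Thus~\eqref{eq:master} gives
\[
\bar q\ge n-\frac nu-\frac{9u^2}{4n}-6\sqrt u-9.
\]
Finally, $6\sqrt u\le3n/u+3u^2/n$ and $9\le9n/u$. This proves~\eqref{eq:qU}.
\end{IEEEproof}

Passing from~\eqref{eq:second} to a bound on the profile is the method of Bavard and Pansu~\cite{BP}. Step 3 is in the tradition of the integrated Bochner formulas of Reilly~\cite{Reilly} and, on Lie groups, Rothaus~\cite{Rothaus}. The particular estimate~\eqref{eq:key}, which uses matrix multiplication as well as the Lie bracket, appears to be new.

\subsection{Lower Bounds for Arbitrary Sets}
From now on $\cI$ is again the profile of $U(n)$. Our first bound holds at all volumes.

\begin{theorem}\label{t:gauss}
For $n\ge2$ we have $\cI\ge\sqrt{n/2}\,\cG$. For $n\ge108$,
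\begin{equation}\label{eq:gauss}
\cI(v)\ge\sqrt{2n/\pi}\;\cG(v),\qquad0<v<1.
\end{equation}
For these $n$, equality holds at $v=1/2$, where $\{U:\re\det U\ge0\}$ is a minimizer with boundary $\sqrt n/\pi$.
\end{theorem}

\begin{IEEEproof}
Let $F$ be the profile of $SU(n)$. By~\eqref{eq:second} and~\eqref{eq:qSU}, $-FF''\ge K_n$ almost everywhere. Multiply by $F'/F$ and integrate from $v$ to $1/2$. Since $F$ is concave, the singular part of $F''$ has the favourable sign, and $F'(v)^2\ge2K_n\ln(F(1/2)/F(v))$. Hence, for $v\le1/2$,
\[
v\le\int_0^{F(v)}\Bigl(2K_n\ln\frac{F(1/2)}y\Bigr)^{-1/2}\dd y.
\]
The function $\sqrt{K_n}\,\cG$ satisfies the same relation with equality. Taking $v=1/2$ gives $F(1/2)\ge\sqrt{K_n}\,\cG(1/2)$. Comparing the two integrals then gives $F\ge\sqrt{K_n}\,\cG$ everywhere.

A circle of length $2\pi/\sqrt n$ has constant profile $\sqrt n/\pi$, which is at least $\sqrt{2n/\pi}\,\cG$. Put $K=\min\{K_n,2n/\pi\}$. On a closed Riemannian manifold, the lower bound $\sqrt K\cG$ on the profile is equivalent to Bobkov's inequality~\cite{Bobkov,BM}
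\begin{equation}\label{eq:Bobkov}
\cG\Bigl(\int f\Bigr)\le\int\sqrt{\cG(f)^2+|\nabla f|^2/K}
\end{equation}
for smooth $f$ with values in $[0,1]$, the integrals being normalized. So~\eqref{eq:Bobkov} holds on $SU(n)$ and on this circle.

Given $f$ on $U(n)$, let $g(t)=\int_{SU(n)}f(e^{t\xi_0}V)\dd V$. This function has period $2\pi/\sqrt n$, and its mean is that of $f$. Applying~\eqref{eq:Bobkov} on $SU(n)$ and then Minkowski's inequality, we get
\[
\sqrt{\cG(g(t))^2+g'(t)^2/K}\le\int_{SU(n)}\sqrt{\cG(f)^2+|\nabla f|^2/K}\,(e^{t\xi_0}V)\dd V.
\]
Averaging in $t$ and using~\eqref{eq:Bobkov} on the circle proves~\eqref{eq:Bobkov} on $U(n)$. Hence $\cI\ge\sqrt K\cG$. We always have $K\ge n/2$, and $K=2n/\pi$ for $n\ge108$.

Lastly, $\arg\det U$ is uniformly distributed and its gradient has norm $\sqrt n$. The set $\{\re\det U\ge0\}$ therefore has boundary $\sqrt n/\pi=\sqrt{2n/\pi}\,\cG(1/2)$.
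\end{IEEEproof}

The competition between a circle factor and a Gaussian factor that appears here was studied in the model of Gaussian slabs by Milman~\cite{Milman}. At small volumes the circle ceases to matter, and we obtain the main inequality.

\begin{theorem}\label{t:main}
There is an absolute constant $C$ such that, for all $n\ge2$ and $v=e^{-L}\le1/2$,
\begin{equation}\label{eq:main}
\cI(v)\ge v\sqrt{2nL}\,\Bigl(1-\frac{24L}{n^2}-\frac C{\sqrt L}\Bigr).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $u=\cI'/\sqrt n$, where we take the right derivative. This function is nonnegative and nonincreasing on $(0,1/2)$. By Theorem~\ref{t:gauss}, it is unbounded near $0$. Let $v_1=\sup\{w<1/2:u(w)\ge26\}$.

Fix an absolute constant $v_*<1/2$ with $\cG(v_*)\ge27\sqrt2\,v_*$. Theorem~\ref{t:gauss} gives $\cI(v_*)\ge27\sqrt n\,v_*$. If $v_1\ge v_*$, then $\cI(v_1)\ge\cI(v_*)$. Otherwise the slope of $\cI$ on $(v_1,v_*)$ is below $26\sqrt n$. In both cases,
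\begin{equation}\label{eq:v1}
\cI(v_1)\ge\sqrt n\,v_*.
\end{equation}

Put $k=\cI(v)/(v\sqrt n)$ and $\varepsilon=24L/n^2$. We may assume $k^2\le2L$ and $\varepsilon<1$, as otherwise~\eqref{eq:main} is clear. Suppose first that $v<v_1$. On $(v,v_1)$, concavity gives $26\le u\le k$. By~\eqref{eq:second} and~\eqref{eq:qU}, almost everywhere on this interval,
\[
-\frac{\cI\cI''}n\ge1-\frac{13}u-\frac\varepsilon2\ge(1-\varepsilon)\Bigl(1-\frac{13}u\Bigr)\ge\frac{(1-\varepsilon)u}{u+26}.
\]
Equivalently, $-(u+26)u'\ge(1-\varepsilon)\cI'/\cI$. Integrating, and using the monotonicity of $u$ and~\eqref{eq:v1}, we obtain
\begin{equation}\label{eq:int}
\tfrac12(k+26)^2\ge(1-\varepsilon)\ln\frac{\sqrt n\,v_*}{\cI(v)}=(1-\varepsilon)\bigl(L-\ln k+\ln v_*\bigr).
\end{equation}
If $v\ge v_1$, the right side is nonpositive by~\eqref{eq:v1}, so~\eqref{eq:int} still holds. Since $k\le\sqrt{2L}$, the last bracket is at least $L(1-C'/\sqrt L)$ for an absolute constant $C'$. Taking square roots proves~\eqref{eq:main}.
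\end{IEEEproof}

\subsection{Asymptotic Boundary of a Ball}
For a probability density $\rho$ on the circle, define
\[
J(\rho)=\frac13\Bigl(\int\rho^3-1\Bigr).
\]
Up to normalization, $E$ and $J$ are the free entropy and the free Fisher information on the circle; see~\cite{HPU}.

\begin{proposition}\label{p:ball}
Let $B_n\subset U(n)$ be metric balls of volume $v_n=e^{-L_n}$, and let $n\to\infty$.
\begin{enumerate}
\item If $L_n\to\infty$ and $L_n=o(n^2)$, then $P(B_n)\le(1+o(1))\,v_n\sqrt{2nL_n}$.
\item If $v_n=1/2$, then $P(B_n)\sim\sqrt{n/2\pi}$.
\item Under~\eqref{eq:regime}, $P(B_n)\sim v_n\sqrt{n^3J(\rho_\lambda)}$. Here $J(\rho_\lambda)=(2-\lambda)^2/2$ for $\lambda\ge1$, and $J(\rho_\lambda)=1/\lambda-1/2$ for $\lambda\le1$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Let $n\ge5$, and let $\theta_1,\dots,\theta_n$ be the eigenangles of $U$. We have
\[
\Delta T=-nT,\qquad|\nabla T|^2=nm,\qquad m=\frac1n\sum_j\sin^2\theta_j,
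\]
and the Hessian of $T$ has operator norm at most $1$. The joint density of five eigenangles is bounded by an absolute constant, by Hadamard's inequality in the determinantal formula. Hence $\int m^{-2}\dd\mu=O(n^2)$.

The bounded field $-\nabla T/|\nabla T|$ is the outer normal of every ball. It is smooth outside $\{U^2=I\}$, a finite union of submanifolds of codimension at least $2$, and its divergence is integrable. The divergence theorem gives
\begin{equation}\label{eq:flux}
\frac{P(B_n)}{v_n}=\mathbb E_n\Bigl[\frac{nT+e}{\sqrt{nm}}\Bigr],\qquad|e|\le1,
\end{equation}
where $\mathbb E_n$ is the expectation for a uniform point of $B_n$.

In all three cases $L_n=O(n^2)$. The rate function $E$ is good, and it is infinite on measures supported in $\{\pm1\}$. So $\mu(m\le\delta)\le e^{-c(\delta)n^2}$ for large $n$, where $c(\delta)\to\infty$ as $\delta\to0$. By the Cauchy--Schwarz inequality, for a small enough fixed $\delta$,
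\[
\mathbb E_n[m^{-1};m\le\delta]\le v_n^{-1}\,O(n)\,\mu(m\le\delta)^{1/2}\to0.
\]
Thus, whenever $m$ converges in probability under $\mathbb E_n$ to a positive constant, $m^{-1/2}$ converges in mean square.

In cases 1 and 2, the large deviation principle and $L_n=o(n^2)$ give $m\to1/2$. By~\eqref{eq:tail},
\[
\mathbb E_nT^2\le\int_0^\infty\min\{1,2e^{L_n-y}\}\dd y=L_n+1+\ln2.
\]
Case 1 now follows from~\eqref{eq:flux} and the Cauchy--Schwarz inequality. In case 2 the ball is $\{T\ge0\}$, and the Gaussian limit gives $\mathbb E_nT\to1/\sqrt\pi$.

In case 3, $T/n\to s=1-\lambda/2$ and $m\to m_\lambda=\int\rho_\lambda\sin^2\theta$. Hence $P(B_n)^2/(v_n^2n^3)\to s^2/m_\lambda$. For $\lambda\ge1$, we have $m_\lambda=1/2$ and $\int\rho_\lambda^3=1+6s^2$. For $\lambda\le1$, the variable $\sin(\theta/2)$ is semicircular, with second and fourth moments $\lambda/4$ and $\lambda^2/8$. This gives $m_\lambda=\lambda s$ and $\int\rho_\lambda^3=3/\lambda-1/2$. In both ranges $s^2/m_\lambda=J(\rho_\lambda)$, with the stated values.
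\end{IEEEproof}

\subsection{Sets with a Smaller Boundary}
Other eigenvalue densities also produce sets whose boundary is controlled by $J$. The construction uses the classical correspondence between invariant functions of a matrix and free fermions~\cite{BIPZ,Wadia}.

\begin{proposition}\label{p:fermion}
Let $\rho$ be a continuous probability density, and let $h<E(\rho)$. There are nonzero Lipschitz functions $f_n$ on $U(n)$ such that, for large $n$,
\begin{equation}\label{eq:test}
\mu(f_n\ne0)\le e^{-hn^2},\qquad4\int|\nabla f_n|^2\dd\mu\le n^3\bigl(J(\rho)+o(1)\bigr)\int f_n^2\dd\mu.
\end{equation}
Consequently, if $\lim n^{-2}\ln(1/v_n)<E(\rho)$, then
\begin{equation}\label{eq:upper}
\cI(v_n)\le v_n\sqrt{n^3(J(\rho)+o(1))}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Cut the circle into $M$ equal open arcs, and let $p_j$ be the mass of $\rho$ on arc $j$. Choose nonnegative integers $n_j=np_j+O(1)$ with sum $n$. Let $\Omega_n$ be the set of matrices having exactly $n_j$ eigenvalues in arc $j$, for every $j$.

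The empirical measures of points of $\Omega_n$ lie within Wasserstein distance $2\pi/M+o(1)$ of $\rho$. Since $E$ is lower semicontinuous, the large deviation upper bound gives $\mu(\Omega_n)\le e^{-hn^2}$ for a large fixed $M$ and all large $n$.

The Dirichlet eigenvalues of an arc are $\ell^2M^2/4$, $\ell\ge1$. On arc $j$, choose $n_j$ real orthonormal smooth functions of compact support. Take them so close in $H^1$ to the first $n_j$ eigenfunctions that their total energy exceeds the sum of those eigenvalues by at most $1$. Call the resulting $n$ functions $\psi_1,\dots,\psi_n$, and set
\[
\Psi=\det(\psi_i(\theta_j)),\qquad D=\prod_{i<j}2\sin\frac{\theta_i-\theta_j}2,\qquad f_n=\Psi/D.
\]
Here the angles lie in an interval of length $2\pi$ that starts at an endpoint of an arc. The quotient is a smooth symmetric function of the angles. It therefore defines a Lipschitz class function, supported in $\Omega_n$.

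The eigenangle density is proportional to $D^2$, and $\sum_j\partial_{\theta_j}^2D=-\frac1{12}n(n^2-1)D$. Integration by parts gives
\[
\frac{\int|\nabla f_n|^2\dd\mu}{\int f_n^2\dd\mu}=\frac{\int|\nabla\Psi|^2}{\int\Psi^2}-\frac{n(n^2-1)}{12}
=\frac{n^3}{12}\Bigl(M^2\sum_jp_j^3-1+o(1)\Bigr).
\]
By Jensen's inequality, $M^2\sum_jp_j^3\le\int\rho^3$. This proves~\eqref{eq:test}.

For~\eqref{eq:upper}, choose $h$ strictly between $\lim n^{-2}\ln(1/v_n)$ and $E(\rho)$. For large $n$ and $t>0$, the set $\{f_n^2>t\}$ then has volume at most $v_n$. As $\cI(w)/w$ is nonincreasing, the coarea formula gives
\[
\frac{\cI(v_n)}{v_n}\int f_n^2\dd\mu\le\int|\nabla(f_n^2)|\dd\mu\le2\|f_n\|_2\|\nabla f_n\|_2.
\]
Now apply~\eqref{eq:test}.
\end{IEEEproof}

\subsection*{Optimality Criterion}
We can now answer the question posed in the Introduction.

\begin{theorem}\label{t:crit}
Let $B_n\subset U(n)$ be metric balls of volume $v_n=e^{-L_n}$, where $L_n\to\infty$ and $L_n=O(n^2)$. Then
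\[
Q(B_n)\to1\quad\text{if and only if}\quad L_n=o(n^2).
\]
When this holds, $\cI(v_n)\sim P(B_n)\sim v_n\sqrt{2nL_n}$. If instead $L_n/n^2\to h>0$, then $\liminf Q(B_n)>1$. If moreover $h<1/24$, then
\begin{equation}\label{eq:two}
\sqrt{\frac{1+\sqrt{1+2h}}2}\le\liminf Q(B_n)\le\limsup Q(B_n)\le\frac1{1-24h}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
If $L_n=o(n^2)$, Theorem~\ref{t:main} and case 1 of Proposition~\ref{p:ball} give the stated equivalences. By passing to subsequences, it remains to treat $L_n/n^2\to h>0$. The radii then satisfy~\eqref{eq:regime}, with $\lambda$ determined by $h(\lambda)=h$.

Choose a closed arc on which $\rho_\lambda>0$. By~\eqref{eq:GWW}, on this arc $\rho_\lambda^2$ is a polynomial in $\cos\theta$ of degree exactly two. The functions $1$, $\cos\theta$ and $\rho_\lambda^2$ are thus linearly independent there. So there is a continuous function $g$ supported in the arc with
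\[
\int g=0,\qquad\int g\cos\theta=1,\qquad\int g\rho_\lambda^2=-1.
\]
For small $\varepsilon>0$, the function $\rho=\rho_\lambda+\varepsilon g$ is a probability density with $\int\rho\cos\theta=1-\lambda/2+\varepsilon$. Hence
\[
E(\rho)\ge h(\lambda-2\varepsilon)>h,\qquad J(\rho)=J(\rho_\lambda)-\varepsilon+O(\varepsilon^2).
\]
Propositions~\ref{p:ball} and~\ref{p:fermion} give $\liminf Q(B_n)^2\ge J(\rho_\lambda)/J(\rho)>1$.

If $h<1/24$, then $\lambda>1$ and $J(\rho_\lambda)=2h$. The upper bound in~\eqref{eq:two} therefore follows from Theorem~\ref{t:main}. For the lower bound, take
\begin{equation}\label{eq:harm}
\rho=1+2a\cos\theta-2a^2\cos2\theta,\qquad0<a\le1/3.
\end{equation}
This function is concave in $\cos\theta$ and positive at $\cos\theta=\pm1$, so it is a density. Direct calculation gives
\[
E(\rho)=a^2+a^4/2,\qquad J(\rho)=2a^2.
\]
Let $a^2$ decrease to $\sqrt{1+2h}-1$ in~\eqref{eq:upper}. We obtain $\liminf Q(B_n)^2\ge h/(\sqrt{1+2h}-1)$, which is the lower bound in~\eqref{eq:two}.
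\end{IEEEproof}

For small $h$, the relative excess of the ball thus lies between $h/4+O(h^2)$ and $24h+O(h^2)$. The failure is not caused by the phase transition at $\lambda=1$. Throughout $1\le\lambda<2$, both the volume exponent of the ball and its boundary-to-volume ratio take their Gaussian values, and yet better sets exist. The assumption $L_n\to\infty$ cannot be dropped either: by Theorem~\ref{t:gauss} and Proposition~\ref{p:ball}, balls of volume $1/2$ have $Q\to\sqrt{\pi/2}$.

\section{Applications to Coding Theory}\label{sec:app}
Consider a quantizer that divides $U(n)$ into $|\mathcal C|=2^{nR}$ piecewise smooth cells $A_i$ of equal volume. The Voronoi cells of a finite subgroup are an example. If $1/n\ll R\ll n$, Theorem~\ref{t:main} gives
\[
\sum_iP(A_i)\ge(1-o(1))\,n\sqrt{2R\ln2}.
\]
By Theorem~\ref{t:crit}, this is the value obtained by treating each cell as a metric ball. That calculation ceases to give the least boundary of a cell when $R/n$ has a positive limit.

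The total boundary measures how often the quantizer changes its output. Let the input drift as $Ue^{t\omega}$, with $U$ Haar distributed and $\omega$ an independent uniform unit vector in $\mathfrak u(n)$. By Crofton's formula, the mean number of cell changes per unit time is
\[
\frac12\,\mathbb E|\ip\omega{\xi_0}|\sum_iP(A_i),\qquad\mathbb E|\ip\omega{\xi_0}|\sim\frac{\sqrt{2/\pi}}n.
\]
For $1/n\ll R\ll n$, every such quantizer therefore switches at a rate of at least
\[
(1-o(1))\sqrt{R\ln2/\pi}.
\]
For two cells and $n\ge108$, Theorem~\ref{t:gauss} shows that the sign of $\re\det U$ minimizes the switching rate exactly.

We next consider blowing up a small set. Let $A$ be compact with $\mu(A)=e^{-L}$, where $1\ll L\ll n^2$. The volume $w(\varepsilon)$ of its geodesic $\varepsilon$-neighbourhood satisfies $w'\ge\cI(w)$ almost everywhere. By Theorem~\ref{t:main}, this volume reaches $e^{-\sqrt L}$ within distance
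\[
(1+o(1))\int_0^L\frac{\mathrm d\ell}{\sqrt{2n\ell}}=(1+o(1))\sqrt{2L/n}.
\]
By Theorem~\ref{t:gauss}, it reaches $1-e^{-\sqrt L}$ after a further distance $O(L^{1/4}/\sqrt n)$. Hence all but a vanishing fraction of $U(n)$ lies within Frobenius distance $(1+o(1))\sqrt{2L/n}$ of $A$. Ricci curvature gives the larger radius $(2+o(1))\sqrt{L/n}$.

Finally, let $\alpha_n$ be the largest constant such that
\[
\alpha_n\operatorname{Ent}_\mu(f^2)\le2\int|\nabla f|^2\dd\mu
\]
for all Lipschitz $f$ on $U(n)$. It is at most the spectral gap, which equals $n$. Meckes and Meckes~\cite{MM} proved $\alpha_n\ge n/6$, and the Ricci curvature of $SU(n)$ leads to $n/2$. Our results give
\begin{equation}\label{eq:LSI}
\frac2\pi\le\liminf_{n\to\infty}\frac{\alpha_n}n\le\limsup_{n\to\infty}\frac{\alpha_n}n\le\frac{18}{19}.
\end{equation}
The lower bound follows from~\eqref{eq:gauss}, because~\eqref{eq:Bobkov} implies the logarithmic Sobolev inequality with constant $K$~\cite{BL}. For the upper bound, Jensen's inequality gives $\operatorname{Ent}_\mu(f^2)\ge\ln(1/\mu(f\ne0))\int f^2\dd\mu$. By~\eqref{eq:test}, it follows that $\limsup\alpha_n/n\le J(\rho)/(2E(\rho))$. For the density~\eqref{eq:harm} with $a=1/3$, this ratio is $18/19$.

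\section{Conclusion}\label{sec:con}
Among vanishing volumes $v$ with $\ln(1/v)=O(n^2)$, metric balls in $U(n)$ are asymptotically isoperimetric exactly when $\ln(1/v)=o(n^2)$, that is, at vanishing normalized rate. The mock-Gaussian behavior of their volume thus extends to an extremal property over a wide range, but not into the scaling regime of unitary codes. We have not treated the smaller volumes with $\ln(1/v)/n^2\to\infty$. Nor have we determined the least boundary when $\ln(1/v)/n^2\to h>0$. It would be interesting to know whether Proposition~\ref{p:fermion} is sharp there, so that the least value of $\cI(v)^2/(v^2n^3)$ is asymptotically $\inf\{J(\rho):E(\rho)\ge h\}$.

\appendices
\section{Isoperimetric Regions}\label{a:facts}
We use the following standard facts for a closed connected Riemannian manifold of dimension $d\ge3$ with nonnegative Ricci curvature. Volume and area are divided by the total volume.
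\begin{itemize}
\item The profile $\cI$ is continuous and concave, is symmetric about $1/2$, and vanishes only at $0$ and $1$~\cite{BP,Bayle}.
\item Minimizers exist for every volume. The boundary of a minimizer is the union of a smooth hypersurface $\Sigma$ of constant mean curvature $H$ and a closed set of Hausdorff dimension at most $d-8$~\cite{Morgan}.
\item There are smooth functions $0\le\varphi_k\le1$ of compact support in $\Sigma$ with $\varphi_k\to1$ pointwise and $\int_\Sigma|\nabla\varphi_k|^2\to0$~\cite{MR,Bayle}.
\item Deform a minimizer of volume $v$ with normal velocity $\varphi_k$. Its boundary, as a function of its volume, has first derivative $H$ at $v$, and second derivative~\cite{Bayle}
\[
\Bigl(\int_\Sigma\varphi_k\Bigr)^{-2}\int_\Sigma\bigl(|\nabla\varphi_k|^2-q\varphi_k^2\bigr).
\]
\end{itemize}
The function in the last item touches $\cI$ from above at $v$. A concave function is twice differentiable almost everywhere. At such a point, $\cI'(v)=H$, and $\cI''(v)$ is at most the displayed quantity. Fatou's lemma then shows that $q$ is integrable and that~\eqref{eq:second} holds.

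\section{Proof of~\eqref{eq:key} and~\eqref{eq:central}}\label{a:parts}
Put $\nu_a=\ip\nu{\xi_a}$ and $\partial_\nu=\sum_a\nu_a\partial_a$. The normal geodesics are $t\mapsto Ue^{t\nu}$, so
\begin{equation}\label{eq:geo}
\partial_\nu\nu=\sum_a\nu_aN_a=0.
\end{equation}
For a field $V=\sum_aV_a\xi_a$ defined near $\Sigma$, the tangential divergence is therefore $\sum_a\partial_aV_a-\partial_\nu\ip V\nu$. The divergence theorem reads
\begin{equation}\label{eq:div}
\overline{\textstyle\sum_a\partial_aV_a-\partial_\nu\ip V\nu}=H\,\overline{\ip V\nu}.
\end{equation}
For each field below, $|V|\le C_n(1+\sqrt q)$, and the tangential divergence is bounded by $C_n(1+q)$. Since $q$ is integrable, \eqref{eq:div} follows by applying the compactly supported divergence theorem to $\varphi_kV$ and letting $k\to\infty$. The singular set thus contributes nothing.

\emph{First field.} For $V=\gamma\xi_0$, we have $\sum_a\partial_aV_a=N_{00}$ and $\ip V\nu=\gamma^2$. So~\eqref{eq:div} is~\eqref{eq:central}.

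\emph{Second field.} For $V_a=\tr(\xi_a\nu^3)$, we have $\sum_a\partial_aV_a=\tr(\nu^2W)+Y$ and $\ip V\nu=\tr\nu^4$. Hence
\begin{equation}\label{eq:cubic}
\overline{\tr(\nu^2W)}=H\,\overline{\tr\nu^4}-\overline Y.
\end{equation}

\emph{Third field.} Let
\[
V_a=\re\sum_b\tr\bigl(\nu[\xi_a,\xi_b]N_b\bigr).
\]
Then
\begin{equation}\label{eq:normal}
\ip V\nu=\re\sum_b\tr\bigl(\nu[\nu,\xi_b]N_b\bigr)=\tfrac12\tr(\nu^2W)-Y.
\end{equation}
Differentiating the components, we get
\[
\sum_a\partial_aV_a=|S|^2-X+\re\sum_{a,b}\tr\bigl(\nu[\xi_a,\xi_b]\,\partial_a\partial_b\nu\bigr),\qquad
X=\re\sum_{a,b}\tr(N_a\xi_b\xi_aN_b).
\]
In the sum containing second derivatives, only the commutator $[\partial_a,\partial_b]$ survives, and this is the derivative along $[\xi_a,\xi_b]$. By~\eqref{eq:Killing}, that sum equals $n\sum_{a\ne0}\tr(\nu\xi_aN_a)$. The omitted term $a=0$ has zero real part, so the real part of the sum is $n\re\tr(\nu S)$. By~\eqref{eq:S},
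\begin{equation}\label{eq:divV}
\sum_a\partial_aV_a=|S|^2-X-\frac{n^2}2(1-\gamma^2).
\end{equation}

To bound $X$, set $\Gamma_{kl,ij}=\sum_a(\xi_a)_{kl}(N_a)_{ij}$. The $\xi_a$ form an orthonormal basis of the complex matrices, so $\sum|\Gamma_{kl,ij}|^2=q$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:X}
|X|\le\Bigl|\sum_{i,j,k,l}\Gamma_{kl,ij}\Gamma_{jk,li}\Bigr|\le q.
\end{equation}

It remains to bound the normal derivative of~\eqref{eq:normal}. Apply $\partial_b$ to~\eqref{eq:geo}, commute the derivatives, and use~\eqref{eq:anti}. This gives
\[
\partial_\nu N_b=-\sum_aN_{ba}N_a+\sum_a\ip{[\nu,\xi_b]}{\xi_a}N_a=-\sum_aN_{ab}N_a.
\]
Therefore
\[
\partial_\nu\ip V\nu=-\sum_{b,c}\Bigl(\sum_aN_{ab}N_{ac}\Bigr)\re\tr\bigl(\nu[\nu,\xi_b]\xi_c\bigr).
\]
The matrix in parentheses is positive semidefinite with trace $q$. Since $|\nu|=1$, we also have $|\tr(\nu[\nu,\xi]\eta)|\le2|\xi||\eta|$. Hence
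\begin{equation}\label{eq:R}
|\partial_\nu\ip V\nu|\le2q.
\end{equation}
Inserting~\eqref{eq:normal}--\eqref{eq:R} into~\eqref{eq:div} yields
\[
\overline{|S|^2}\ge\frac{n^2}2(1-x)+H\Bigl(\tfrac12\overline{\tr(\nu^2W)}-\overline Y\Bigr)-3\bar q.
\]
Substituting~\eqref{eq:cubic} gives~\eqref{eq:key}.

\end{document}
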